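# HÖLDER BALLS ABOVE THE DONSKER THRESHOLD ARE VAPNIK–CHERVONENKIS HULL CLASSES

Claude

*Autonomous unpublished manuscript*

We prove that the unit ball of $C^s([0,1]^d)$ lies in a multiple of the closed symmetric convex hull of a Vapnik–Chervonenkis class of sets exactly when $s>d/2$. The infimum of the densities of such classes is $\max(1,d/(2s-d))$, the least value that the shattering function allows. The unit ball of a Hilbert space with a bounded reproducing kernel lies in such a hull exactly when the distance induced by the kernel has finite upper box dimension.

*AMS subject classifications.* Primary 60F17; secondary 60C05, 41A46.
*Key words and phrases.* VC hull classes, shattering function, smooth functions, Donsker classes.

**1. Introduction.** The standard uniform Donsker classes come from two sources. One is combinatorial: Vapnik–Chervonenkis (VC) classes of sets and the classes of functions built from them. The other is analytic: balls of sufficiently smooth functions. The two are usually treated by different methods; see [7] for background. We will show that the basic examples of the second kind are also of the first kind.

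Call a class $\mathcal C$ of subsets of $\Omega$ a $(B,v)$ *class* if it has at most $Bm^v$ nonempty traces on every set of $m$ points. By the Sauer–Shelah theorem, $\mathcal C$ is a VC class if and only if this holds for some $B$ and $v$, and one can take for $v$ the VC dimension. The infimum of the possible values of $v$ is the *density* of $\mathcal C$ [1]. It is at least 1 when $\mathcal C$ is infinite. The *weight* of a combination $\sum\lambda_C1_C$ is $\sum|\lambda_C|$.

DEFINITION 1.1. A class $\mathcal F$ of functions *lies in the hull* of $\mathcal C$ if, for some $M$, it is contained in the pointwise closure of the finite combinations of weight at most $M$ of indicators of sets of $\mathcal C$. Following Dudley [5], we call $\mathcal F$ a *VC hull class* if this holds for a VC class $\mathcal C$. Its *hull density* $h(\mathcal F)$ is the infimum of the numbers $v\ge1$ such that $\mathcal F$ lies in the hull of some $(B,v)$ class.

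Talagrand [14] argued that definitions of this sort pay too little attention to the size of the oscillations, and he used the following notion instead.

DEFINITION 1.2. A finite set $F$ is *$\varepsilon$-shattered* by $\mathcal F$ if there are levels $t(x)$, $x\in F$, such that for each $G\subset F$ some $f\in\mathcal F$ satisfies $f\le t$ on $G$ and $f\ge t+\varepsilon$ on $F\setminus G$. The *shattering function* $S_{\mathcal F}(\varepsilon)$ is the supremum of the cardinalities of these sets. Its exponent is
$$\alpha=\alpha(\mathcal F)=\inf\Big\{a>0;\ \sup_\varepsilon\varepsilon^aS_{\mathcal F}(\varepsilon)<\infty\Big\}.$$

Let $D(\varepsilon,\mathcal F)$ be the largest cardinality of an $\varepsilon$-separated subset of $\mathcal F$ in $L_2(\gamma)$, over all finitely supported probabilities $\gamma$. Under mild regularity, $S_{\mathcal F}$ is equivalent to $\log D$. This was proved within logarithmic factors in [14] and sharpened in [11, 12]. It is also noted in [14] that the examples built from VC classes have $\alpha<2$. Known results give the following precise form of that remark.

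PROPOSITION 1.3. *If $\mathcal F$ is a VC hull class, then $\alpha<2$ and*
$$h(\mathcal F)\ge\frac{\alpha}{2-\alpha}.\tag{1.1}$$

We ask when this can be reversed: does a class with $\alpha<2$ come from a VC class of sets, and does $\alpha$ tell how large that class must be? A Hölder ball looks like a counterexample. It shatters every finite set at a small enough scale, and only the amplitude of its oscillations makes it a Donsker class. Our main result is that (1.1) is nevertheless exact for it.

THEOREM 1.4. *The unit ball $\mathcal F$ of the Hölder space $C^s([0,1]^d)$ is a VC hull class if and only if $s>d/2$. In that case*
$$h(\mathcal F)=\max\Big(1,\frac d{2s-d}\Big).\tag{1.2}$$
*The same formula holds for the unit ball of the Sobolev space $H^s([0,1]^d)$, $s>d/2$.*

The class of sets that we construct is a countable class of Borel sets, and each $f\in\mathcal F$ is the sum of a series of bounded weight. Thus a single Kolmogorov–Smirnov distance controls the smooth test functions.

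COROLLARY 1.5. *Let $\mathcal F$ be the unit ball of $C^s([0,1]^d)$ or $H^s([0,1]^d)$, with $s>d/2$. There are a countable VC class $\mathcal C$ of Borel sets and a number $M$ such that, for all Borel probabilities $P,Q$,*
$$\sup_{f\in\mathcal F}\Big|\int f\,dP-\int f\,dQ\Big|\le M\sup_{C\in\mathcal C}|P(C)-Q(C)|.$$

PROOF. Integrate the series term by term. $\square$

For Lipschitz functions we can also find the VC dimension. The upper box dimension $\dim\Omega$ of a metric space $(\Omega,\rho)$ is the infimum of the $a$ such that its $\varepsilon$-separated subsets have $O(\varepsilon^{-a})$ points as $\varepsilon\to0$. Let $\mathcal L(\Omega)$ be the class of 1-Lipschitz functions bounded by 1.

THEOREM 1.6. *Let $\Omega$ be a metric space of diameter at most 1. The exponent of $\mathcal L(\Omega)$ is $\alpha=\dim\Omega$, and the following hold.*

(a) *$\mathcal L(\Omega)$ is a VC hull class if and only if $\alpha<2$. Its hull density is then $\max(1,\alpha/(2-\alpha))$.*

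(b) *Let $V\ge1$ be an integer. If $\alpha<2V/(V+1)$, then $\mathcal L(\Omega)$ lies in the hull of a class of VC dimension at most $V$. If $\alpha>2V/(V+1)$, it does not.*

For instance, VC dimension 2 suffices for $C^s([0,1])$ when $s>3/4$, and does not when $s<3/4$. We do not decide the case $\alpha=2V/(V+1)$, nor whether the infimum in (1.2) is always attained.

For general classes there is an obstruction that the exponent does not detect.

PROPOSITION 1.7. *If $\mathcal F$ is a VC hull class, there are $c>0$ and $K$ such that every set of $n\ge K$ points contains at least $n^c$ disjoint pairs $\{x_i,y_i\}$ with*
$$\forall f\in\mathcal F,\qquad\sum_i|f(x_i)-f(y_i)|\le K.\tag{1.3}$$

Consider the functions on $[0,1]$ that are bounded by 1 and have $p$-variation at most 1, where $1<p<2$. They form a uniform Donsker class [6] with $\alpha=p$. Given $t$ disjoint pairs, one of these functions equals $(2t)^{-1/p}$ at each $x_i$ and 0 at each $y_i$. So (1.3) fails, and this is not a VC hull class.

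For Hilbert balls there is no other obstruction. Through its feature map, the unit ball of any Hilbert space with a bounded reproducing kernel takes the following form, up to scaling.

THEOREM 1.8. *Let $\Omega$ be a subset of the unit ball of a real Hilbert space, and let $\mathcal F$ consist of the functions $x\mapsto\langle u,x\rangle$, $\|u\|\le1$. Then $\mathcal F$ is a VC hull class if and only if $\dim\Omega<\infty$. In that case*
$$\frac\alpha{2-\alpha}\le h(\mathcal F)\le1+2\cdot\frac{\alpha}{2-\alpha}.\tag{1.4}$$
*The factor 2 in front of the last fraction cannot be replaced by a smaller constant.*

The lower bound is attained by the Sobolev balls with $d/2<s\le d$. Thus the box dimension decides whether a VC class is available, and the shattering function then essentially determines its density.

Our last result covers classes of polynomial capacity, which include the bounded VC subgraph classes.

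THEOREM 1.9. *If $\dim\Omega<\infty$, $\mathcal F\subset\mathcal L(\Omega)$, and $D(\varepsilon,\mathcal F)$ grows at most polynomially in $1/\varepsilon$, then $\mathcal F$ is a VC hull class.*

The hypothesis on $\Omega$ cannot be dropped. The functions $x\mapsto k^{-2}x_k$ on $\{0,1\}^{\mathbb N}$ have polynomial capacity, but they violate (1.3) on the $2^k$ points supported by the first $k$ coordinates.

The closest earlier results that we know concern half-spaces of $\mathbb R^d$. Barron [3] showed that their hull contains the Sobolev balls with $s>d/2+1$, and Mao, Siegel and Xu [8] obtained $s=(d+1)/2$. Half-spaces have density $d$, so by (1.1) they cannot go lower. The range $d/2<s<(d+1)/2$ seems to be new even on the line, as does the exact formula (1.2).

**2. The expansion argument.** We begin with Proposition 1.3. Let $\mathcal F$ lie in the hull of a class $\mathcal C$ of density less than $w$. By Dudley's covering theorem ([7], Section 4.6), $D(\varepsilon,\mathcal C)=O(\varepsilon^{-2w})$. By [5] (see also [2]), a bound $O(\varepsilon^{-\lambda})$ on $D$ for a bounded class implies a bound $O(\varepsilon^{-t})$ on $\log D$ for its symmetric convex hull, whenever $t>2\lambda/(2+\lambda)$. Finally, $S_{\mathcal F}(\varepsilon)=O(\log D(\varepsilon/2,\mathcal F))$ by Proposition 1.4 of [14]. Hence $\alpha\le2w/(w+1)$, which gives (1.1).

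From now on $K$ denotes a constant that may change from line to line. It may depend on the class and on the exponents that have been fixed, but not on a function, a scale or a number of points.

The idea of the converse is that a set with a small coefficient can be cut into many pieces at little cost in weight, and that random pieces seldom have several points in common. We use three splitting principles, which are proved in Section 3. A *random $q$-coloring* gives the points independent uniform colors in $\{1,\dots,q\}$.

PROPOSITION 2.1. *Given $v>1$ and $A>0$, there is $B$ with the following property. Let $q\ge2$, let $L\le q^{v-1}$, and let $U_1,\dots,U_L$ be subsets of a set of at most $q^A$ points. If $\chi_1,\dots,\chi_L$ are independent random $q$-colorings, then with probability at least $2/3$ the sets $U_i\cap\chi_i^{-1}(c)$ form a $(B,v)$ class.*

This costs a factor $q$ in weight. For disjoint sets, cancellation reduces the cost to about $\sqrt q$, and this is what makes (1.2) exact.

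PROPOSITION 2.2. *Given $v>1$ and $\eta>1/(2v)$, there is $B$ with the following property. For each $k$ there is a $(B,v)$ class of subsets of $\{1,\dots,k\}$ such that every $y\in\mathbb R^k$ is a combination of their indicators of weight at most $Bk^\eta\|y\|_2$.*

These two principles treat one scale at a time. The union of the resulting classes need not be a VC class, since sets at distant scales can be independent. The third principle repairs this. A *grid* is a sequence $(\mathcal P_l)_{l\ge1}$ of partitions of $\Omega$, each refining the previous one, with $\operatorname{card}\mathcal P_l\le2^{Al}$ for some $A>0$.

PROPOSITION 2.3. *Consider a grid, $v\ge1$ and $0<\theta<1$. For each $l$, let $\mathcal H_l$ be a class of unions of cells of $\mathcal P_l$. Assume that $\mathcal H_l$ is the union of at most $Bl$ classes, each a $(B,v)$ class. Then there is a $(K,v+\theta)$ class $\mathcal C$, consisting of finite unions of cells, such that each set of $\mathcal H_l$ is a disjoint union of at most $K2^{\theta l}$ sets of $\mathcal C$.*

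Given a grid, we say that a function $\phi$ is *of generation $j$* if $|\phi|\le1$ and, for each $l\ge j$, its oscillation on each cell of $\mathcal P_l$ is at most $2^{j-l}$.

LEMMA 2.4. *Let $a,b>0$. For $j\ge1$, consider $k_j\le K2^{aj}$ functions $\phi_{j,i}$ of generation $j$. Assume that each $f\in\mathcal F$ has a pointwise convergent expansion $f=\sum_j\sum_ic_{j,i}\phi_{j,i}$.*

(a) *If $\sum_i|c_{j,i}|\le K2^{-bj}$, then $h(\mathcal F)\le1+a/b$.*

(b) *Assume that $(\sum_ic_{j,i}^2)^{1/2}\le K2^{-bj}$, and that for each $j$ the functions fall into at most $K$ groups, within each of which the sets $\{\phi_{j,i}\ne0\}$ are disjoint. Then $h(\mathcal F)\le\max(1,a/(2b))$.*

PROOF. Let $\phi\ge0$ be of generation $j$. For $l\ge j$, define $\phi_l$ on each cell of $\mathcal P_l$ as the largest multiple of $2^{j-l}$ not exceeding the infimum of $\phi$ on that cell. Set $\phi_{j-1}=0$. Then $0\le\phi-\phi_l\le2^{j-l+1}$, and $2^{l-j}(\phi_l-\phi_{l-1})$ takes its values in $\{0,\dots,4\}$. Applying this to the positive and negative parts, we write any $\phi$ of generation $j$ as
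$$\phi=\sum_{l\ge j}\sum_{p=1}^8\sigma_p2^{j-l}1_{U(\phi,l,p)}.$$
Here $\sigma_p=1$ for $p\le4$ and $\sigma_p=-1$ otherwise, and $U(\phi,l,p)\subset\{\phi\neq0\}$ is a union of cells of $\mathcal P_l$. Consequently
$$f=\sum_j\sum_{l\ge j}\sum_p\sigma_p2^{j-l}f_{j,l,p},\qquad f_{j,l,p}=\sum_ic_{j,i}1_{U(\phi_{j,i},l,p)}.\tag{2.1}$$

Take $v$ larger than the asserted bound, and $\theta>0$ small. Fix $j,l,p$ with $k_j\ge1$, and write $U_i=U(\phi_{j,i},l,p)$.

In case (a), apply Proposition 2.1 to the cells of $\mathcal P_l$, with $q=\lceil k_j^{1/(v-1)}2^{\theta l}\rceil$. There are at most $q^{A/\theta}$ cells. We obtain a $(K,v)$ class in which $f_{j,l,p}$ has weight at most $K2^{\theta l}2^{(a/(v-1)-b)j}$.

In case (b), choose $\eta$ with $1/(2v)<\eta<b/a$. For each group, apply Proposition 2.2 to its set of indices, and replace each resulting set $H$ by $\bigcup_{i\in H}U_i$. Since the $U_i$ are disjoint, this is still a $(K,v)$ class. Using these classes, $f_{j,l,p}$ has weight at most $K2^{(a\eta-b)j}$.

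In both cases the weight is at most $K2^{\theta l-\delta j}$, where $0<\delta<1$ does not depend on $\theta$. The classes do not depend on $f$, and at most $Kl$ of them are used for a given $l$. Proposition 2.3 turns (2.1) into a series over a single $(K,v+\theta)$ class, of weight at most
$$K\sum_j\sum_{l\ge j}2^{j-l}2^{2\theta l-\delta j}.$$
This is finite when $2\theta<\delta$. $\square$

PROOF OF THEOREM 1.4. Place a smooth bump of height $2^{-js}/K$ in each dyadic cube of side $2^{-j}$. Every signed sum of these bumps is in the Hölder ball, so $\alpha\ge d/s$. The same bound holds for the Sobolev ball, since $C^{s'}$ embeds in $H^s$ for $s'>s$. Proposition 1.3 gives the necessity of $s>d/2$ and the lower bound in (1.2).

Let $s>d/2$. Let $f_j$ be the orthogonal projection of $f$ on the functions that are polynomials of degree at most $s$ on each dyadic cube of side $2^{-j}$, and set $f_0=0$. For either ball we have the standard estimate $\|f-f_j\|_2\le K2^{-js}$. Moreover, $f_j\to f$ uniformly because $f$ is continuous. Expand $f_j-f_{j-1}$ on the functions
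$$\phi_{Q,\beta}(x)=1_Q(x)\big(2^j(x-x_Q)\big)^\beta,\qquad|\beta|\le s,$$
where $Q$ has side $2^{-j}$ and lower corner $x_Q$. Norms on the polynomials of degree at most $s$ are equivalent, so by scaling the coefficients satisfy
$$\Big(\sum c_{Q,\beta}^2\Big)^{1/2}\le K2^{jd/2}\|f_j-f_{j-1}\|_2\le K2^{-j(s-d/2)}.$$
Choose $l_0\ge0$ with $2^{l_0}\ge s$, and let $\mathcal P_l$ consist of the dyadic cubes of side $2^{-l-l_0}$. The $\phi_{Q,\beta}$ are then of generation $j$. Group them according to $\beta$, and apply Lemma 2.4(b) with $a=d$ and $b=s-d/2$. $\square$

On a metric space with $\dim\Omega<a$, there is a grid such that
$$\operatorname{card}\mathcal P_l\le K2^{al},\qquad Q\in\mathcal P_l\ \Longrightarrow\ \operatorname{diam}Q\le2^{-l}.\tag{2.2}$$
Indeed, take increasing maximal $2^{-l-2}$-separated sets $N_l$, and link each point of $N_{l+1}$ to a nearest point of $N_l$. For $z\in N_l$, the closure of the set of descendants of $z$ has diameter at most $2^{-l}$. These closures cover $\Omega$, and each is the union of those attached to the children of $z$. It remains to remove the overlaps, one level after another.

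PROOF OF THEOREM 1.6(a). For $\varepsilon\le1$, a finite set is $\varepsilon$-shattered by $\mathcal L(\Omega)$ exactly when it is $\varepsilon$-separated. In one direction, use the functions $\min(\varepsilon,\rho(\cdot,G))$. In the other, subtract the functions that realize the two nonconstant patterns on a pair of points. Thus $\alpha=\dim\Omega$, and by Proposition 1.3 only the upper bound remains.

Let $\alpha<a<2$ and use (2.2). On each cell of $\mathcal P_j$, let $f_j$ be the value of $f$ at a chosen point of the cell, and set $f_0=0$. The coefficients of $f_j-f_{j-1}$ on the indicators of these cells have Euclidean norm at most $K2^{-j(1-a/2)}$. Apply Lemma 2.4(b) and let $a$ decrease to $\alpha$. $\square$

PROOF OF THEOREM 1.9. Let $\gamma$ be uniform on an $\varepsilon/4$-net of $\Omega$ with $n\le K\varepsilon^{-K}$ points. Two functions of $\mathcal F$ at uniform distance at least $\varepsilon$ are at distance at least $\varepsilon/(2\sqrt n)$ in $L_2(\gamma)$. So for some $a$, the class $\mathcal F$ contains, for each $j$, a $2^{-j}$-net for the uniform norm with at most $K2^{aj}$ elements.

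Let $f_j$ be the approximation of $f$ in this net, and $f_0=0$. There are at most $K2^{2aj}$ functions $2^{j-2}(f_j-f_{j-1})$. They are bounded by 1 and $2^j$-Lipschitz, so they are of generation $j$ for a grid as in (2.2). Apply Lemma 2.4(a) with $b=1$. $\square$

PROOF OF THEOREM 1.8. Assume that $\mathcal F$ is a VC hull class, and apply Proposition 1.7 to an $\varepsilon$-separated set of $n\ge K$ points. Averaging over the signs gives
$$K\ge\max_\pm\Big\|\sum_i\pm(x_i-y_i)\Big\|\ge\varepsilon n^{c/2}.$$
Hence $\dim\Omega<\infty$.

Conversely, let $\dim\Omega<\infty$. By considering the spans of nets, we find $\eta>0$ such that
$$\forall k\ge1,\quad\Omega\text{ is within }Kk^{-\eta}\text{ of a subspace of dimension at most }k.\tag{2.3}$$
We show that $h(\mathcal F)\le1+1/\eta$ for every such $\eta$.

Use (2.3) with $k=2^j$, and add up the subspaces to make them increasing. We obtain mutually orthogonal projections $\Pi_j$, $j\ge1$, of ranks $k_j\le2^{j+1}$, such that $x=\sum_j\Pi_jx$ and $\|\Pi_jx\|\le K2^{-\eta j}$ on $\Omega$. We ignore those of rank zero. For a uniformly distributed orthonormal basis $(e_{j,i})$ of the range of $\Pi_j$,
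$$P\big(|\langle e_{j,i},x\rangle|>t\|\Pi_jx\|/\sqrt{k_j}\big)\le2e^{-t^2/2}.$$
A union bound over $i$ and over a $2^{-(\eta+1)j}$-net of $\Omega$, which has at most $2^{Kj}$ points, gives a basis such that
$$\sup_{i}\sup_{x\in\Omega}|\langle e_{j,i},x\rangle|\le\tau_j:=K2^{-\eta j}\sqrt{j/k_j},$$
where we take $K\ge1$. The functions $\phi_{j,i}=\langle e_{j,i},\cdot\rangle/\tau_j$ are $2^{(\eta+1)j}$-Lipschitz. They are therefore of generation $j$ for the grid $(\mathcal P_{Nl})$, where $(\mathcal P_l)$ is as in (2.2) and $N\ge\eta+1$ is an integer. The coefficients of $\langle u,\cdot\rangle$ satisfy
$$\sum_i\tau_j|\langle u,e_{j,i}\rangle|\le K\sqrt j\,2^{-\eta j}.$$
Lemma 2.4(a) applies with $a=1$ and any $b<\eta$, and proves the claim. In particular, $\mathcal F$ is a VC hull class, and Proposition 1.3 gives $\alpha<2$ and the lower bound in (1.4).

For the upper bound it suffices to prove (2.3) with $\eta=1/a-1/2$, for each $\alpha<a<2$. We may assume that $\Omega$ spans more than $k$ dimensions. Choose $x_0,\dots,x_k\in\Omega$ whose parallelepiped has volume at least half the supremum of such volumes. Let $\delta$ be the least distance from one of them to the span of the others. By the choice of the volume, all of $\Omega$ is within $2\delta$ of that span.

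The vectors $x_i^*$ of the dual basis have norms at most $1/\delta$. By Markov's inequality, at least half of the choices of signs satisfy $\|\sum\pm x_i^*\|\le\sqrt{2(k+1)}/\delta$. By the Sauer–Shelah theorem, these choices shatter a set of at least $k/2$ indices. Hence $S_{\mathcal F}(\delta/\sqrt k)\ge k/2$, and $\delta\le Kk^{1/2-1/a}$.

The assertion about the factor 2 is proved in Section 4. $\square$

**3. Proof of the splitting principles.**

PROOF OF PROPOSITION 2.1. Set $r=\lfloor v\rfloor+1$ and consider a set $F$ of $m$ points. It has at most $m^{r-1}\le m^v$ nonempty subsets with fewer than $r$ points. The number of the other traces is at most
$$Z=\operatorname{card}\{(i,c);\ \operatorname{card}(F\cap\chi_i^{-1}(c))\ge r\}.$$
If $m\ge q$, then $Z\le Lq\le m^v$.

Let $m<q$, $R\ge e^2$ and $z=\lceil Rm^v\rceil$. If $Z\ge z$, there are $z$ pairs $(i,T)$ such that $T\subset F$ has $r$ points, $\chi_i$ is constant on $T$, and the sets $T$ attached to the same $i$ are disjoint. For given pairs these events are independent, each of probability $q^{1-r}$. Thus
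$$P(Z\ge z)\le\frac{(Lm^rq^{1-r})^z}{z!}\le\Big(\frac eR\Big(\frac mq\Big)^{r-v}\Big)^z\le\exp\Big(-Rm^v\Big(1+(r-v)\log\frac qm\Big)\Big).$$
Since $m^{v-1}\ge\max(1,(v-1)\log m)$, this is at most $q^{-Rm\min(v-1,r-v)}$. For $R$ large, depending only on $v$ and $A$, it is at most $q^{-(A+2)m}$. There are at most $q^{Am}$ sets $F$, and $\sum_{m\ge1}q^{-2m}\le1/3$. $\square$

The next proof is a random version of the eigenvalue bound of discrepancy theory; see [9].

PROOF OF PROPOSITION 2.2. For bounded $k$ the singletons suffice, so we assume that $k$ is large. Choose $\kappa$ with $1/v<\kappa<\min(1,2\eta)$. Set $q=\lceil k^\kappa\rceil$ and $L=\lfloor q^{v-1}\rfloor$, and take $L$ independent random $q$-colorings of $\{1,\dots,k\}$. By Proposition 2.1 with $A=v$, their color classes form a $(K,v)$ class with probability at least $2/3$.

Call $\chi_i$ balanced if each of its color classes has at most $2k/q$ points. This has probability at least $1-qe^{-k/(3q)}\ge3/4$. Let $M_i$ be the matrix $(1_{\{\chi_i(x)=\chi_i(y)\}})_{x,y}$ if $\chi_i$ is balanced, and 0 otherwise. It is positive semidefinite, of norm at most $R=2k/q$. Its expectation has a constant diagonal, at least $3/4$, and constant off-diagonal entries in $[0,1/q]$. Hence $EM_i\ge I/2$.

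The matrix Chernoff inequality [15] states that for independent positive semidefinite $k\times k$ matrices of norm at most $R$, with $\mu=\lambda_{\min}(\sum EM_i)$,
$$P\Big(\lambda_{\min}\Big(\sum M_i\Big)\le\mu/2\Big)\le ke^{-\mu/(8R)}.$$
Here the bound is at most $k\exp(-Lq/(32k))$, which tends to zero because $\kappa v>1$. We can therefore choose colorings whose color classes form a $(K,v)$ class and satisfy, for all $\nu\in\mathbb R^k$,
$$\sum_{i,c}\big\langle\nu,1_{\chi_i^{-1}(c)}\big\rangle^2\ge\sum_i\langle\nu,M_i\nu\rangle\ge\frac L4\|\nu\|_2^2.$$
There are $Lq$ terms on the left, so some color class $C$ has $|\langle\nu,1_C\rangle|\ge\|\nu\|_2/(2\sqrt q)$. By the Hahn–Banach theorem, the symmetric convex hull of the indicators contains the ball of radius $1/(2\sqrt q)$. Finally, $2\sqrt q\le Kk^\eta$. $\square$

The proof of Proposition 2.3 has two steps. Random colorings merge the classes of neighboring scales. Then each set is confined to a cell of a much coarser partition, so that distant scales do not interact.

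PROOF OF PROPOSITION 2.3. Fix an integer $\Lambda\ge(A+1)/\theta$, and set $\mathcal Q_t=\mathcal P_{\Lambda^{t-1}}$ for $t\ge1$.

*Step 1.* Fix $t$ and set $q=2^{\Lambda^{t-1}}$. The classes $\mathcal H_l$ with $\Lambda^t\le l<\Lambda^{t+1}$ are made of $(B,v)$ classes $\mathcal G_1,\dots,\mathcal G_L$, where $L\le B\Lambda^{2t+2}$. For $t\ge t_0$ we have $3L\le q^{\theta/4}$. In this step we treat as points the cells of $\mathcal Q_{t+2}$, of which there are at most $q^{A\Lambda^2}$. Take independent random $q$-colorings $\chi_1,\dots,\chi_L$ of these points, and set
$$\mathcal D_t=\{H\cap\chi_i^{-1}(c);\ i\le L,\ H\in\mathcal G_i,\ c\le q\}.$$

Consider an ordered set $F$ of $m\le q^{1/4}$ points. Call $(i,x)$ a repetition if $\chi_i$ gives $x\in F$ the color of an earlier point of $F$. Given the earlier colors, this has probability at most $m/q$. Fix an integer $R\ge2A\Lambda^2+4$. The probability of at least $Rm$ repetitions is at most
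$$\binom{Lm}{Rm}\Big(\frac mq\Big)^{Rm}\le\Big(\frac{3Lm}q\Big)^{Rm}\le q^{-(A\Lambda^2+2)m}.$$
By a union bound, we can choose the colorings so that this happens for no such $F$.

For any set $F$ of $m$ points, let $m_{i,c}=\operatorname{card}(F\cap\chi_i^{-1}(c))$. If $m\le q^{1/4}$, the numbers $m_{i,c}$ that are at least 2 have sum at most $2Rm$. Then $\mathcal D_t$ has at most $m+B(2Rm)^v$ nonempty traces on $F$. If $m>q^{1/4}$, it has at most
$$\sum_{i,c}Bm_{i,c}^v\le BLm^v\le Bm^{v+\theta}.$$
Thus $\mathcal D_t$ is a $(K,v+\theta)$ class, with $K$ independent of $t$.

*Step 2.* Set $\mathcal C_t=\{D\cap Q;\ D\in\mathcal D_t,\ Q\in\mathcal Q_t\}$. Let $\mathcal C$ consist of the classes $\mathcal C_t$, $t\ge t_0$, and of the finitely many sets of the $\mathcal H_l$ with $l<\Lambda^{t_0}$. For $t\ge t_0$ and $\Lambda^t\le l<\Lambda^{t+1}$, each set of $\mathcal H_l$ is cut into at most
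$$q\operatorname{card}\mathcal Q_t\le2^{(A+1)\Lambda^{t-1}}\le2^{\theta l}$$
sets of $\mathcal C_t$.

It remains to count the traces on a set $F\subset\Omega$ of $m$ points. We treat the even and the odd values of $t$ separately. For a cell $Q\in\mathcal Q_t$ that meets $F$, let $n(t,Q)$ be the number of cells of $\mathcal Q_{t+2}$ that meet $F\cap Q$.

If $n(t,Q)=1$, the only possible nonempty trace of a set $D\cap Q$ is $F\cap Q$. Any two sets of this form are nested or disjoint, so there are at most $2m$ of them in all.

If $n(t,Q)\ge2$, the sets $D\cap Q$ have at most $Kn(t,Q)^{v+\theta}$ nonempty traces. Now $\sum_Q(n(t,Q)-1)$ is the increase, from $\mathcal Q_t$ to $\mathcal Q_{t+2}$, in the number of cells that meet $F$. Over the values of $t$ of one parity, these increases add up to less than $m$. So the numbers $n(t,Q)\ge2$ have sum at most $2m$, and they account for at most $K(2m)^{v+\theta}$ traces. $\square$

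**4. Half-spaces and obstructions.** To prove Theorem 1.6(b), we spread $\Omega$ over a Cantor set in $\mathbb R^V$ on which Lipschitz functions become very flat. This is the device of Whitney's example [16]. We then use the Radon transform as in [8].

PROOF OF THEOREM 1.6(b). The negative statement follows from Proposition 1.3. For the positive one, choose $\alpha<a<a'<2V/(V+1)$ and a grid as in (2.2). Order $\Omega$ lexicographically, so that all cells are intervals. Let $n_l(x)$ be the number of cells of $\mathcal P_l$ that precede the cell of $x$. For a small $c>0$,
$$\tau(x)=c\sum_l2^{-a'l}n_l(x)$$
belongs to $[0,1)$. Each $n_l$ is nondecreasing and separates points at distance more than $2^{-l}$. Hence $\rho(x,y)^{a'}\le K|\tau(x)-\tau(y)|$.

Expand $\tau(x)$ in base $2^V$, and view its digits as vectors $\omega_i(x)\in\{0,1\}^V$. For $0<\lambda<1/2$, set $\pi(x)=\sum_{i\ge1}\lambda^i\omega_i(x)\in[0,1]^V$. If the digits of $x$ and $y$ first differ at rank $i$, then $|\tau(x)-\tau(y)|\le2^{-V(i-1)}$ and $|\pi(x)-\pi(y)|\ge(1-2\lambda)\lambda^i$. Therefore
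$$\rho(x,y)\le K|\pi(x)-\pi(y)|^\sigma,\qquad\sigma=\frac{V\log2}{a'\log(1/\lambda)}.\tag{4.1}$$
We choose $\lambda$ so that $\sigma>(V+1)/2$ and $\sigma$ is not an integer.

Let $f\in\mathcal L(\Omega)$. By (4.1), $f\circ\pi^{-1}$ satisfies on the closure of $\pi(\Omega)$ the hypothesis of Whitney's extension theorem for $C^\sigma$, with all derivatives equal to zero ([13], Chapter VI, Theorem 4). After a smooth cutoff, $f=g\circ\pi$, where $g$ has $C^\sigma$ norm at most $K$ and is supported in a fixed ball. Hence
$$\int|\hat g(\xi)|^2(1+|\xi|)^{V+1}d\xi\le K,$$
and in particular $\|\hat g\|_1\le K$.

Let $\Sigma$ be the set of unit vectors with positive last coordinate. Fourier inversion in polar coordinates gives
$$g(z)=\int_\Sigma g_u(\langle u,z\rangle)\,du,\qquad g_u(t)=(2\pi)^{-V}\int_{\mathbb R}\hat g(ru)|r|^{V-1}e^{irt}\,dr.$$
The functions $g_u$ are real, and $\int_\Sigma\|g_u\|_\infty\,du\le K$. By Plancherel's theorem,
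$$\int_\Sigma\|g_u'\|_2^2\,du\le K\int|\hat g(\xi)|^2|\xi|^{V+1}d\xi\le K.$$
With $T=V+1$ and $|t|<T$, we have
$$g_u(t)=g_u(-T)1_{\{t>-T\}}+\int_{-T}^Tg_u'(r)1_{\{t>r\}}\,dr.$$
So on $[0,1]^V$, the function $g$ is an integral of indicators of half-spaces $\{\langle u,z\rangle>r\}$, $u\in\Sigma$, against a measure of total variation at most $K$. These half-spaces are the sets $\{z_V>\ell(z_1,\dots,z_{V-1})\}$ with $\ell$ affine. The affine functions form a space of dimension $V$, so this class has VC dimension $V$ ([7], Section 4.2). Its inverse image under $\pi$ is the required class. $\square$

PROOF OF PROPOSITION 1.7. Let $\mathcal F$ lie in the hull of a $(B,v)$ class $\mathcal C$. By a theorem of Chazelle and Welzl [4], there is $0<\kappa<1$ such that any $n$ points can be listed so that each $C\in\mathcal C$ separates at most $Kn^{1-\kappa}$ pairs of consecutive points. Taking every other pair gives $\lfloor n/2\rfloor$ disjoint pairs. Select $\lceil n^{\kappa/2}\rceil$ of them at random.

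The probability that a given set separates at least $r$ selected pairs is at most $(Kn^{-\kappa/2})^r$. There are at most $Bn^v$ nonempty traces. So if we fix an integer $r>2v/\kappa$, then for large $n$ some selection satisfies $\sum_i|1_C(x_i)-1_C(y_i)|\le r$ for all $C\in\mathcal C$. Taking combinations and pointwise limits gives (1.3). $\square$

END OF THE PROOF OF THEOREM 1.8. Fix $\eta>0$ and an even integer $r$. For $k=2,4,8,\dots$, there is a probability $\gamma_k$ on $\{-1,1\}^k$, supported by a set $T_k$ of at most $k^r$ points, under which the coordinates are symmetric and $r$-wise independent. (Take one bit of each value of a random polynomial of degree less than $r$ over the field with $k$ elements.) Let $\Omega$ be the union of the sets $k^{-\eta-1/2}T_k$, placed in orthogonal copies of $\mathbb R^k$. Then $\dim\Omega<\infty$, and for each such $k$, the set $\Omega$ is within $k^{-\eta}$ of a subspace $E_k$ of dimension at most $k$.

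We first bound $\alpha$. If $x_1,\dots,x_{2k}$ are $\varepsilon$-shattered, then $\|\sum\nu_ix_i\|\ge(\varepsilon/2)\sum|\nu_i|$ for all $\nu$, as one sees by realizing the signs of $\nu$ and their opposites (compare [10]). Let $\nu$ be standard Gaussian on a $k$-dimensional subspace of $\mathbb R^{2k}$ on which $\sum\nu_ix_i$ is orthogonal to $E_k$. The variances of the $\nu_i$ are at most 1 and add up to $k$, so $E\sum|\nu_i|\ge k/2$. On the other hand, $E\|\sum\nu_ix_i\|^2\le2k^{1-2\eta}$. Thus $\varepsilon\le Kk^{-\eta-1/2}$, and
$$\frac{\alpha}{2-\alpha}\le\frac1{2\eta}.\tag{4.2}$$

Now let $\mathcal F$ lie in the hull of a class $\mathcal C$ of density less than $w$, and identify $T_k$ with its copy in $\Omega$. The linear map $J(f)=\int f(\xi)\,\xi\,d\gamma_k(\xi)$ sends $\mathcal F$ onto the ball of radius $k^{-\eta-1/2}$ in $\mathbb R^k$. By the inequalities of Hölder and Khintchine,
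$$\|J(1_C)-J(1_{C'})\|\le K\gamma_k(C\triangle C')^{1-1/r}.$$
By Dudley's covering theorem, each $C\in\mathcal C$ is within measure $Kk^{-1/w}$ of one of at most $k/2$ fixed sets. Project on the orthogonal complement of the images of these sets. We find that a ball of radius $k^{-\eta-1/2}$ and dimension at least $k/2$ is contained in the symmetric convex hull of at most $Kk^{rw}$ vectors of length at most $Kk^{-(1-1/r)/w}$. Comparing Gaussian widths gives
$$k^{-\eta}\le Kk^{-(1-1/r)/w}\sqrt{\log k}.$$
Letting $k\to\infty$, we obtain $h(\mathcal F)\ge(1-1/r)/\eta$. Together with (4.2), for $r$ large and $\eta$ small, this shows that the factor 2 in (1.4) cannot be lowered. $\square$
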